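# Data debiasing by bounded exploration without unimodality: monotone convergence at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that learns only the labels of the agents it admits may be unable to correct its biased training data without admitting some agents below its threshold. Yang, Liu and Naghizadeh proposed limiting the depth of this exploration. They stated a convergence theorem for unimodal models with one unknown parameter and conjectured that it extends beyond unimodality. We remove both the shape assumption and the parametric model. Our algorithm uses the label base rates that the firm's classifier already takes as input, and recovers the reference percentile of any continuous score distribution for which that percentile is unique. With high probability its estimates move monotonically toward the truth and never pass it. After $n$ exploration opportunities, the error in percentile is $O(\sqrt{\log\log n/n})$. We prove that this rate, the exploration depth and the condition on exploration frequency are optimal. When base rates are unavailable and only admitted scores are used, we give a necessary and sufficient condition for debiasing that allows any number of unknown parameters. We also show that unimodality is neither necessary nor sufficient for the original update.

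## 1 Introduction

Lenders, employers and schools learn whether an applicant was qualified only if they accept the applicant. A decision rule trained on biased data therefore controls which evidence about its own errors will be collected. Accepting applicants at random breaks this loop, but it is expensive when the applicants are far below the threshold.

Yang, Liu and Naghizadeh (2022, 2025) proposed *bounded exploration*, in which an applicant below the threshold is admitted with some probability, provided that the score exceeds an adaptive lower bound. We refer to their 2025 paper as YLN. Its main result, Theorem 2, concerns the estimate $\hat\omega^y_t$ of a reference percentile $\omega^y$ of the label-$y$ scores. It assumes a unimodal model with one unknown parameter, and a threshold that always lies between $\hat\omega^0_t$ and $\hat\omega^1_t$. It states that the estimate moves in the right direction in expectation and converges almost surely. It gives no rate, and does not bound the depth of exploration in terms of the true distribution. YLN list multimodal, multi-parameter and nonparametric extensions as future work.

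This paper gives all three extensions. The main difficulty arises when an estimate is too high. The target then lies among agents whose labels are hidden, and the firm must approach it without knowing how far away it is. We use the scores of rejected agents to choose short steps, and a sequential test to decide when to take them.

Our contributions are as follows.

1. *Debiasing without a distributional model.* Given the base rates, our **monotone debiasing** algorithm converges almost surely from every initial estimate and under every sequence of thresholds. With high probability it never moves away from the truth, never overshoots, and obeys an explicit error bound at all times (Theorem 2).

2. *Matching lower bounds.* Its limiting exploration depth, its condition on exploration frequency and its rate cannot be improved (Theorem 3).

3. *An exact criterion without base rates.* We characterize the models that can be debiased from admitted scores alone. For a shift family, the only obstruction is a periodic hazard rate (Theorem 4).

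4. *The scope of the original update.* The theorem of YLN fails for some unimodal families. With growing batches, however, their update converges whenever the hazard rate is strictly increasing and the window does not collapse. This allows any number of modes (Theorem 1).

Section 2 discusses earlier work. Sections 3 and 4 give the model and the algorithm, and Section 5 the analysis. Section 6 treats unknown base rates, and Section 7 concludes. Complete proofs are in the Appendix.

### 1.1 Illustrative example: lowering a credit score cutoff

Suppose that 30% of a bank's applicants would default, and that the bank wants the 60th percentile of the defaulters' scores. Exactly 12% of all applicants are defaulters who score above that percentile. If the corresponding share above the bank's current estimate is 8%, the estimate is too high, whatever the shape of the distribution.

The bank can then lower its estimate past the next 2% of applicants. Even if all of them default, it has not passed the target. That slice may, however, contain almost no defaulters. A shortfall $d$ can require about $1/d$ slices, and measuring it afresh after each slice would take about $d^{-3}$ applicants in total. Our algorithm measures the shortfall once per phase and then counts defaults only in the newly opened slices. This takes about $d^{-2}$ applicants.

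## 2 Related work

The closest works are Yang et al. (2022) and YLN, from which we take the model and the idea of bounded exploration. Yang, Payani and Naghizadeh (2024) bound the error of empirical distribution functions under a given threshold and exploration range. In contrast, we learn the exploration range. Bechavod et al. (2019) and Keswani et al. (2024) also explore under censored feedback, but their target is a fair classifier rather than the score distribution.

Quantile estimation by stochastic approximation goes back to Robbins and Monro (1951), and Huh and Rusmevichientong (2009) use it with censored demand. Ge et al. (2025) learn a quantile monotonically under censoring by starting on the side where it is observable. Our upward step uses the same idea, whereas our downward step must approach from the censored side. Safe exploration as in Sui et al. (2015) extends a safe region using a known Lipschitz constant. We replace that constant by a worst-case bound on missing labels, in the spirit of Manski (1989), and combine it with a one-sided sequential test in the style of Wald (1945). Monotonicity worsens the minimax rate in continuum bandits (Chen 2021). Here we retain the iterated-logarithm rate of uncensored quantile estimation (Howard and Ramdas 2022). Our proof that the iterated logarithm is necessary adapts an argument that goes back to Farrell (1964).

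Section 6 is related to estimation under a fixed truncation (Daskalakis et al. 2018), and to self-confirming estimates in adaptive control (Borkar and Varaiya 1979). Slivkins et al. (2025) and Karajgikar et al. (2026) characterize when greedy learning avoids such traps in structured bandits and finite partial monitoring. Our criterion has the same flavor, for a continuum of cutoffs and noncompact models. Its proof uses optimistic selection, an idea of Kumar and Becker (1982), with a standard compact sieve.

## 3 Model and Preliminaries

Agents $(X_t,Y_t)\in\mathbb R\times\{0,1\}$ arrive i.i.d. at times $t=1,2,\dots$. The firm sees every score $X_t$, and sees the label $Y_t$ only if it admits the agent. Demographic groups are treated separately, so we omit the group index.

Let $\alpha^y=\mathbb P(Y=y)\in(0,1)$ be the base rate of label $y$, and let $F^y$ be the distribution function of its scores. Fix a level $\tau^y\in(0,1)$. We drop the superscript when the label is fixed.

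**Assumption 1.** The functions $F^0$ and $F^1$ are continuous. For the label under study, $F(x)=\tau$ has exactly one solution $\omega$.

**Bounded exploration.** Using past observations, the firm picks a threshold $\theta_t$ and a lower bound $\mathrm{LB}_t$. In YLN, $\theta_t$ minimizes $\alpha^1\hat F^1(\theta)+\alpha^0(1-\hat F^0(\theta))$, possibly under a fairness constraint. We allow any choice.

Agent $t$ is designated a *probe* by an independent coin with predetermined probability $\epsilon_t$. Every agent with $X_t\ge\theta_t$ is admitted, and so is every probe with $X_t\ge \mathrm{LB}_t$. Let $n_t$ count the probes among the first $t$ agents. By Borel–Cantelli, $n_t\to\infty$ almost surely if $\sum_t\epsilon_t=\infty$, and $n_t$ is almost surely bounded otherwise. We write $\hat\omega_t$ for the estimate after $t$ agents, and $\hat\omega_{(n)}$ for the estimate just after the $n$th probe.

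**Measuring bias.** Put
$$q=\alpha(1-\tau),\qquad m(x)=\mathbb P(Y=y,\ X\ge x),\qquad D(x)=q-m(x)=\alpha\,(F(x)-\tau).$$
The *shortfall* $D$ is continuous and nondecreasing, and vanishes only at $\omega$. For $x\le x'$,
$$D(x')-D(x)=\mathbb P(Y=y,\ x\le X<x')\le \mathbb P(x\le X<x'). \tag{1}$$
The right side can be estimated without labels.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the constant of Massart (1990): the empirical distribution function of $N$ i.i.d. draws is uniformly within $r$ of the true one, except with probability at most $2e^{-2Nr^2}$. Logarithms are natural.

## 4 Monotone Debiasing Algorithm with Bounded Exploration

The firm runs one copy of the algorithm for each label, and explores only as far as its estimates.

**Definition 1.** The exploration bound is $\mathrm{LB}_t=\min(\hat\omega^0_{t-1},\hat\omega^1_{t-1})$.

For comparison, YLN use
$$\mathrm{LB}=(\hat F^0)^{-1}\big(2\tau^0-\hat F^0(\theta)\big). \tag{2}$$
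Under their hypothesis $\hat\omega^0\le\theta\le\hat\omega^1$, our exploration interval $[\hat\omega^0,\theta)$ lies inside theirs and has half its estimated label-0 mass.

**Algorithm 1 (Monotone debiasing).** The inputs are $q$, a confidence level $\delta\in(0,1)$, and an initial estimate $\hat\omega_0\in(-\infty,\infty]$. In phase $j=1,2,\dots$, set
$$d=2^{-j},\qquad \ell=\ell_j=\lceil\log(10j^2/\delta)\rceil,\qquad N=512\,\ell/d^2,$$
and let $a$ be the estimate at the start of the phase.

**Stage I: Measure the shortfall.** Keep the estimate at $a$ for $N$ probes. For $x\ge a$, let $\hat m(x)$ be the fraction of these probes that have label $y$ and score at least $x$. Set $\hat D=q-\hat m(a)$.

**Stage II: Move the estimate.** This stage lasts $4N$ probes.

- *Small shortfall.* If $|\hat D|\le 7d/8$, stay at $a$.
- *Estimate too low.* If $\hat D<-7d/8$, move to $a'=\max\{x\ge a:\hat m(x)\ge q+d/2\}$ and stay there.
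- *Estimate too high.* If $\hat D>7d/8$, list all Stage I scores below $a$ in decreasing order, including those of rejected probes. Keep every $k$th score, where $k=16\ell/d$. This gives a ladder $a=g_0>g_1>\dots>g_K$.

  Set $\kappa=2\hat D/3$, and start at rung $i=0$ with balance $W=0$. The estimate is always the current rung $g_i$. After each probe $(X,Y)$, update
$$W\leftarrow W+\kappa-\mathbf 1\{Y=y,\ g_i\le X<a\}.$$
If $W\ge3\ell$ and $i<K$, increase $i$ by one and reset $W$ to zero.

Every label used belongs to a probe whose score is at least the current estimate, so it is observed.

## 5 Theoretical Analysis of the Monotone Debiasing Algorithm

### 5.1 Debiasing without a shape assumption

We first examine the original update as a baseline. Consider a shift family $F(x)=F_*(x-\omega)$, where $F_*$ is known and $F_*(0)=\tau$. YLN describe two versions of the label-0 update, which we study with prescribed batch sizes.

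- The *median update*, in their proof, returns the median of a batch of label-0 scores from $[\mathrm{LB},\theta)$.
- The *tail update*, in their pseudo-code, returns the empirical $p$-quantile of a batch from $[\mathrm{LB},\infty)$, where $p=(\tau-\hat F(\mathrm{LB}))/(1-\hat F(\mathrm{LB}))$.

Write $F_b$ for $F$ conditioned on $[b,\infty)$. A *truncated-data rule* repeatedly chooses a cutoff $b$, using its past draws and private randomness, and receives a fresh draw from $F_b$. Both updates are of this form.

**Theorem 1.**

**(a)** *Take the Cauchy shift family with $\tau>1/2$. Fix $\hat\omega<\theta$, and let $\mathrm{LB}$ be given by (2). For either update and any batch size, the expected new estimate exceeds $\hat\omega$ whenever $\omega$ is sufficiently far below $\hat\omega$.*

**(b)** *For each $\tau>1/2$ there is a log-concave shift family with the following property. No truncated-data rule whose cutoffs are at least the bound (2), evaluated at its current estimate, converges almost surely to $\omega$ for every $\omega$.*

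**(c)** *Suppose that $F_*$ has a positive density $f_*$ and a strictly increasing hazard rate $\lambda=f_*/(1-F_*)$. Suppose that in round $k$ we have $\hat\omega_k-\mathrm{LB}_k\ge u$ for a fixed $u>0$, and that the batch sizes satisfy $S_k/\log k\to\infty$. Then the tail update converges almost surely to $\omega$.*

The proof is in Appendix A. Parts (a) and (b) show that neither conclusion of YLN's Theorem 2 follows from unimodality. Part (c) confirms their conjecture that the update works for some multimodal families. Indeed, $f_*'=(\lambda'-\lambda^2)(1-F_*)$, so an increasing hazard rate with alternating steep and nearly flat stretches produces arbitrarily many modes.

By part (b), a guarantee for all distributions needs information beyond truncated samples. Our main theorem shows that the base rate and the arriving scores suffice.

**Theorem 2.** *Let Assumption 1 hold. Run Algorithm 1 with any initial estimate and any thresholds. With probability at least $1-\delta$, the following two statements hold simultaneously for all $t$.*

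**(a)** *The estimate $\hat\omega_{t+1}$ lies in the closed interval between $\hat\omega_t$ and $\omega$.*

**(b)** *If $n_t\ge1$, then*
$$\alpha\,|F(\hat\omega_t)-\tau|\le120\sqrt{\frac{2\log\log(en_t)+\log(28/\delta)}{n_t}}.$$

*The following holds with probability one.*

**(c)** *If $\sum_t\epsilon_t=\infty$, then $\hat\omega_t\to\omega$ and $|F(\hat\omega_t)-\tau|=O(\sqrt{\log\log n_t/n_t})$. If also $F'(\omega)>0$, the same rate holds for $|\hat\omega_t-\omega|$.*

***Proof Sketch.*** By (1), the last rung above $\omega$ has a small shortfall. The balance therefore drifts downward there, and is unlikely ever to reach $3\ell$. Only this rung matters for overshooting, so no union bound over rungs is needed.

On rungs where more than half of the shortfall remains, the balance drifts upward at a rate of order at least $d$. The whole ladder absorbs only $O(\ell/d)$ units of balance, so $O(\ell/d^2)$ probes halve the shortfall. This holds from any starting point, which lets the algorithm recover from failed phases. Appendix B has the details. $\square$

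Part (a) bounds exploration in terms of the *true* population. If Assumption 1 holds for both labels, then with probability at least $1-2\delta$,
$$\mathrm{LB}_t\ge\min(\hat\omega_0^0,\hat\omega_0^1,\omega^0,\omega^1)\qquad\text{for all }t.$$
On this event, a firm that starts both estimates at $+\infty$ never explores below $\min(\omega^0,\omega^1)$, although it does not know that number.

### 5.2 Lower bounds on depth, frequency and error

The next theorem applies to arbitrary algorithms, including those that know $\alpha$ and the marginal law of $X$. By *error* we mean $\alpha|F(\hat\omega)-\tau|$ under the population that generates the data. Call a population *admissible* if it satisfies Assumption 1 and has base rate $\alpha$.

**Theorem 3.** *In (a) and (b), let $P$ be any population with base rate $\alpha$ whose two score densities are positive on $\mathbb R$.*

**(a)** *Suppose that an algorithm converges almost surely to the true percentile under every admissible population. Then under $P$, for every $b>\omega$, it almost surely admits infinitely many agents with scores below $b$. In particular, if $\theta_t\ge b>\omega$ for all $t$, then $\sum_t\epsilon_t=\infty$ and $\liminf_t\mathrm{LB}_t\le\omega$ almost surely.*

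**(b)** *Fix $b>\omega$. There are $c>0$ and admissible perturbations $(P_s)_{0\le s\le s_0}$ of $P_0=P$ such that every algorithm with $\theta_t\ge b$ and $\sum_t\epsilon_t=\infty$ has the following two properties.*

- *For $\delta<1/8$ and all large $n$, under some $P_s$ the error of $\hat\omega_{(n)}$ is at least $c\sqrt{\log(1/(8\delta))/n}$ with probability greater than $\delta$.*
- *For every $n_0\ge3$, under some $P_s$ the probability that the error exceeds $c\sqrt{\log\log n/n}$ for some $n\ge n_0$ is greater than $1/8$.*

**(c)** *Let $\alpha\le1/2$, $\delta\le1/8$ and $0<d\le\frac\alpha2\min(\tau,1-\tau)$. Consider scores in $(0,1)$ and thresholds $\theta_t\ge1$. Suppose that under every such admissible population, with probability at least $1-\delta$, none of the first $n$ probes is admitted with a score below $\omega$, and $\hat\omega_{(n)}$ has error less than $d$. Then*
$$n\ge\frac{\lfloor\log_2(1/(4\delta))\rfloor}{128\,d^2}.$$

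The proof is in Appendix C. Part (a) shows that Algorithm 1 has the smallest possible limiting depth and the weakest possible frequency condition. Part (b) shows that both terms in Theorem 2(b) are needed, even with unlimited depth. Part (c) has a universal constant. It shows that the dependence on $\alpha$ is also optimal among algorithms that do not explore below the target.

### 5.3 Monotone debiasing and fairness interventions

The estimates of Algorithm 1 depend only on its inputs and on the probes. They do not depend on the thresholds. Imposing equality of opportunity, a common threshold or any other constraint on $\theta_t$ therefore leaves their whole trajectory unchanged. In Proposition 1 of YLN, by contrast, such constraints change the speed of debiasing, because they move the bound (2).

## 6 Unknown Base Rates: Debiasing from Admitted Scores Alone

We now return to truncated-data rules, which use neither base rates nor rejected scores, and determine when they can succeed.

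Let $\rho(F,G)=\sup_x|F(x)-G(x)|$. A *model* $\mathcal P$ is a set of distributions with positive densities on $\mathbb R$ that is a countable union of $\rho$-compact sets. By Scheffé's lemma, this includes every family of positive densities that depend continuously on a parameter in an open or closed subset of a Euclidean space. It also includes countable unions of such families. Scores on an open interval are covered by an increasing change of variable.

**Definition 2.** Let $L:\mathcal P\to\mathbb R$ be continuous. A truncated-data rule *debiases $\mathcal P$ at depth $L$* if, under every $F\in\mathcal P$, almost surely its estimates converge to $F$ in $\rho$ and the lower limit of its cutoffs is at least $L(F)$.

The main example is $L(F)=\omega(F)$, the $\tau$-quantile. Call a hazard rate $\lambda$ *periodic on $[b,\infty)$* if there is an $h>0$ with $\lambda(x+h)=\lambda(x)$ for almost every $x\ge b$. A constant hazard rate is periodic.

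**Theorem 4.**

**(a)** *Some rule debiases $\mathcal P$ at depth $L$ if and only if*
$$F_b\ne G_b\qquad\text{for all distinct }F,G\in\mathcal P\text{ and all }b<L(F). \tag{3}$$

**(b)** *If (3) also holds at $b=L(F)$, there is such a rule that in round $k$ takes $2^k$ draws at the cutoff $L(\hat F_k)$, where $\hat F_k$ is its current estimate.*

**(c)** *For a shift family with $L=\omega$, condition (3) holds if and only if the hazard rate of $F$ is not periodic on any $[b,\infty)$ with $b<\omega(F)$. If it is not periodic on $[\omega(F),\infty)$, the rule in (b) satisfies*
$$|\omega(\hat F_k)-\omega(F)|=O\big(\sqrt{\log\log n/n}\big)\quad\text{almost surely},$$
*where $n$ is the number of draws before round $k$.*

***Proof Sketch.*** If (3) fails, a rule that converges under $F$ takes only finitely many draws that distinguish $F$ from $G$. It then converges to $F$ with positive probability under $G$.

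Conversely, among the candidates that fit the data, select one with the lowest value of $L$. Its window contains the windows of all the other candidates, so (3) eventually eliminates every false one. Appendix D has the details. $\square$

With $L=\omega$ and YLN's ordering hypothesis, the cutoffs in (b) are at least the bound (2). The rule therefore runs on data that their admission policy already collects.

Part (b) covers every model with real-analytic densities, since two such densities that are proportional on a half-line are equal. Examples are the Cauchy and Beta families, and Gaussian mixtures with an unknown number of components. Another is the Gaussian family with unknown mean and variance, which YLN study by simulation. Part (c) needs no smoothness or moment condition.

## 7 Conclusion, Limitations, and Future Work

Given base rates, bounded exploration recovers a reference percentile without a distributional model, monotonically and at the optimal rate. From admitted scores alone, it recovers the distribution exactly when condition (3) holds.

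**Base rates.** Algorithm 1 uses $\alpha$ only through $q$. Given a wrong value $\tilde\alpha$, it targets the percentile at level $1-(1-\tau)\tilde\alpha/\alpha$, provided that level lies in $(0,1)$. Theorem 4 avoids this dependence but requires a correct model.

**Scope of the guarantees.** Theorem 2 recovers a percentile, which determines the whole distribution under YLN's single-parameter assumption but not in general. The lower bounds concern the model-free problem. A correct parametric model can also extract information from agents who are not probes.

**Practical performance.** We have not optimized the constants or run experiments. The rule in Theorem 4(a) may need very large batches, and we do not claim that it is computationally efficient. Extensions to multidimensional features and to YLN's noisy intermediate actions remain open.

# Appendix

## A Proof of Theorem 1

The following lemma is also used in Appendix D.

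**Lemma 1.** *Let $F$ and $G$ have positive densities, with $F_b=G_b$. Fix a truncated-data rule, and let $A$ be an event of its trajectory on which only finitely many cutoffs are below $b$. If $\mathbb P_F(A)>0$, then $\mathbb P_G(A)>0$.*

*Proof.* Let $A_M$ be the part of $A$ on which all cutoffs proposed after the $M$th are at least $b$. Choose $M$ with $\mathbb P_F(A_M)>0$. Modify the experiment so that, after the $M$th draw, a proposed cutoff $b'$ is executed as $\max(b',b)$. This changes neither $\mathbb P_F(A_M)$ nor $\mathbb P_G(A_M)$.

Since $F_{b'}=G_{b'}$ for all $b'\ge b$, the likelihood ratio of the modified trajectory is a product of $M$ positive finite factors. Its two laws are therefore equivalent, and $\mathbb P_G(A_M)>0$. $\square$

**Part (a).** Up to translation and scale, the estimated quantile function is $s\mapsto\tan(\pi(s-\frac12))$. Put $A=\pi(\tau-\frac12)>0$ and $B=\pi(\hat F(\theta)-\tau)\in(0,\frac\pi2-A)$. Then
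$$\tan(A+B)+\tan(A-B)=\frac{\sin2A}{\cos^2A-\sin^2B}>2\tan A,$$
so $(\mathrm{LB}+\theta)/2>\hat\omega$.

Keep the estimates fixed and let $\omega\to-\infty$. The true conditional density on $[\mathrm{LB},\theta)$ tends uniformly to the uniform density. The expected sample median thus tends to $(\mathrm{LB}+\theta)/2>\hat\omega$.

For the tail update, $F_{\mathrm{LB}}(x)\to0$ for each fixed $x$. Every order statistic is at least $\mathrm{LB}$ and tends to $+\infty$ in probability. Its expectation therefore tends to $+\infty$.

**Part (b).** Choose $0<\beta<2\tau-1$, and let $F$ have the log-concave density
$$f(x)=(1-\beta)\begin{cases}e^{(1-\beta)x/\beta},&x<0,\\ e^{-x},&x\ge0.\end{cases}$$
Then $F(0)=\beta$. The shift $G=F(\cdot+1)$ has the same conditional law as $F$ on $[0,\infty)$.

For every threshold, (2) gives $\mathrm{LB}\ge\hat F^{-1}(2\tau-1)$. On the event that the estimates converge to $\omega(F)$, the right side tends to $F^{-1}(2\tau-1)>0$, so only finitely many cutoffs are negative. If this event has positive probability under $F$, Lemma 1 gives it positive probability under $G$. But $\omega(G)=\omega(F)-1$.

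**Part (c).** Put $\Lambda=-\log(1-F_*)$, $v_k=\hat\omega_k-\omega$ and $u_k=\hat\omega_k-\mathrm{LB}_k$. Given the past, the variables $\Lambda(X-\omega)-\Lambda(v_k-u_k)$ in batch $k$ are i.i.d. standard exponential.

The level $p_k\in(0,\tau]$ satisfies $-\log(1-p_k)=\Lambda(0)-\Lambda(-u_k)$. Let $\zeta_k$ be the error of the empirical $p_k$-quantile of these exponential variables. Since $p_k\le\tau<1$ and $S_k/\log k\to\infty$, DKW and Borel–Cantelli give $\zeta_k\to0$ almost surely.

With $z_k=\Lambda(v_k)-\Lambda(0)=\int_0^{v_k}\lambda$, the update reads
$$z_{k+1}=\int_0^{v_k}\lambda(x-u_k)\,dx+\zeta_k.$$
Since $\lambda$ is increasing and $u_k\ge u$,
$$|z_{k+1}|\le|z_k|-\psi(v_k)+|\zeta_k|,\qquad \psi(v)=\Big|\int_0^v\big(\lambda(x)-\lambda(x-u)\big)\,dx\Big|.$$
The function $\psi$ is positive away from zero and increases with $|v|$ on each side of zero. So for each $\varepsilon>0$ there is a $c>0$ such that $|z_k|\ge\varepsilon$ implies $\psi(v_k)\ge c$.

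Eventually $|\zeta_k|\le\min(c/2,\varepsilon)$. From then on $|z_k|$ falls by at least $c/2$ per round until it is below $\varepsilon$, and afterwards it never exceeds $2\varepsilon$. Thus $z_k\to0$, and hence $v_k\to0$. $\square$

## B Proof of Theorem 2

The coins are independent of the agents, so the probes are i.i.d. draws from the population. If there are only finitely many probes, append independent fictitious ones for the analysis.

Call a phase *good* if every move in it is toward $\omega$ without passing it, and its final estimate $a^+$ satisfies
$$|D(a^+)|\le\max\{|D(a)|/2,\ d\}. \tag{4}$$

**Lemma 2.** *Given any past, a phase is good with probability at least $1-6e^{-\ell}$.*

*Proof.* **Step 1: Accuracy of Stage I.** Let $r=d/32$, so that $2Nr^2=\ell$ and $k=Nr$. Apply DKW once to $X$. Apply it again to the variable that equals $\arctan X$ when $Y=y$ and $-2$ otherwise. Except with probability $4e^{-\ell}$, both of the following hold:

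- the empirical distribution function of the Stage I scores is uniformly within $r$ of that of $X$;
- $|\hat m(x)-m(x)|\le r$ for all $x\ge a$.

Fix Stage I data with these properties. In particular, $|\hat D-D(a)|\le r$.

**Step 2: Staying and moving up.** If $|\hat D|\le7d/8$, then $|D(a)|<d$ and the phase is good.

Suppose $\hat D<-7d/8$. The maximum defining $a'$ exists, because $\hat m$ is a left-continuous step function that exceeds $q+d/2$ at $a$ and is eventually zero. We have $m(a')\ge q+d/2-r$, and $m(x)<q+d/2+r$ for all $x>a'$. By continuity, $|D(a')+d/2|\le r$. Hence $a\le a'<\omega$ and $|D(a')|<d$, so the phase is good.

**Step 3: The ladder.** Now suppose $\hat D>7d/8=28r$. Then $D(a)>27r$, so $a>\omega$. Also $7d/12<\kappa<1$ and $K\le N/k=32/d$.

Let $i^*$ be the largest index with $g_{i^*}\ge\omega$. The interval $[\omega,g_{i^*})$ contains fewer than $k$ Stage I scores, since otherwise it would contain another rung. Its probability is therefore at most $k/N+2r=3r$. By (1),
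$$0\le D(g_{i^*})\le3r<D(a)/2. \tag{5}$$

Let $\xi$ denote the indicator subtracted from the balance. At rung $i$ it is conditionally Bernoulli with mean $\mu_i=D(a)-D(g_i)$. By (5),
$$\mu_{i^*}\ge\hat D-4r\ge\tfrac67\hat D\ge\tfrac54\kappa. \tag{6}$$
Call rung $i$ *high* if $D(g_i)>D(a)/2$. The high rungs form an initial segment of the ladder. By (5), each has $i<i^*$. Each also satisfies
$$\mu_i<\tfrac12D(a)\le\tfrac{29}{56}\hat D\le\tfrac45\kappa. \tag{7}$$

**Step 4: No overshoot.** The estimate can pass $\omega$ only by leaving rung $i^*$. At that rung, (6) gives
$$\mathbb E\,e^{(\kappa-\xi)/3}\le\exp\Big(\tfrac\kappa3-\tfrac54\kappa\,(1-e^{-1/3})\Big)\le1,$$
because $\frac54(1-e^{-1/3})>0.35$. From the moment of arrival at rung $i^*$, the process $e^{W/3}$, stopped when $W$ first reaches $3\ell$, is thus a nonnegative supermartingale that starts at $1$. By the maximal inequality, $W$ reaches $3\ell$ at this rung with probability at most $e^{-\ell}$.

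**Step 5: Progress.** Let $T=4N$, so that $\kappa T>1194\,\ell/d$. Suppose the phase ends on a high rung. Then every probe of Stage II was processed on a high rung, and there were fewer than $K$ resets. Each reset removed less than $3\ell+1$ from the balance, and the final balance is less than $3\ell$. Therefore
$$\sum_{s=1}^T(\kappa-\xi_s)\le K(3\ell+1)\le128\,\ell/d\le\kappa T/9.$$
Let $\xi'_s=\xi_s$ if probe $s$ is processed on a high rung, and $\xi'_s=0$ otherwise. We have shown that ending on a high rung implies $\sum_s\xi'_s\ge\frac89\kappa T$.

By (7), $\mathbb E[(10/9)^{\xi'_s}\mid\text{past}]\le e^{4\kappa/45}$. Markov's inequality bounds the probability of ending on a high rung by
$$\exp\Big(-\kappa T\big[\tfrac89\log\tfrac{10}9-\tfrac4{45}\big]\Big)\le e^{-0.004\,\kappa T}\le e^{-\ell}.$$
Outside the failure events of Steps 1, 4 and 5, the phase is good. $\square$

**Part (a).** Phase $j$ fails to be good with probability at most $6\delta/(10j^2)$. These probabilities sum to less than $\delta$. If all phases are good, (a) holds.

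**Part (b).** Let $a_j$ be the estimate after phase $j$, with $a_0=\hat\omega_0$. If all phases are good, then $|D(a_0)|\le1$ and (4) give $|D(a_j)|\le2^{-j}$.

The first $j$ phases use
$$M_j=\sum_{i\le j}2560\,\ell_i4^i\le3414\,\ell_j4^j$$
probes. Given $n\ge1$, choose $j$ with $M_{j-1}\le n<M_j$. By monotonicity within the phase,
$$|D(\hat\omega_{(n)})|\le2\cdot2^{-j}\le2\sqrt{3414\,\ell_j/n}\le120\sqrt{\ell_j/n}. \tag{8}$$
Since $n\ge4^{j-1}$, we have $j\le\log(en)$. Hence $\ell_j\le2\log\log(en)+\log(28/\delta)$, which proves (b).

**Part (c).** Almost surely there are infinitely many probes and, by Borel–Cantelli, all late phases are good. For these phases, (4) gives
$$2^j|D(a_j)|\le\max\{2^{j-1}|D(a_{j-1})|,\ 1\}.$$
So $2^j|D(a_j)|$ is bounded, and (8) holds for large $n$ up to a finite random factor. This is the stated rate.

Since $D$ is nondecreasing and vanishes only at $\omega$, it follows that $\hat\omega_t\to\omega$. If $F'(\omega)>0$, then $|x-\omega|=O(|D(x)|)$ near $\omega$, which gives the last claim. $\square$

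## C Proof of Theorem 3

**A family of perturbations.** Fix $b>\omega$. Let $\eta(x)=\mathbb P(Y=y\mid X=x)\in(0,1)$ under $P$, and let $\nu$ be the law of $X$. Define
$$c_+=\int_\omega^b\eta(1-\eta)\,d\nu,\qquad c_-=\int_{-\infty}^\omega\eta(1-\eta)\,d\nu,$$
$$\eta_s=\eta+s\,\eta(1-\eta)\Big(\frac{\mathbf 1_{(\omega,b)}}{c_+}-\frac{\mathbf 1_{(-\infty,\omega)}}{c_-}\Big).$$
For $0\le s\le s_0=\min(c_+,c_-)/2$, we have $0<\eta_s<1$ and $\eta_s\le2\eta$. Let $P_s$ have score law $\nu$ and label probabilities $\eta_s$. It is admissible, and its shortfall satisfies $D_s(\omega)=-s$. Throughout (a) and (b), $\omega$ denotes the percentile under $P_0$.

For $x\le\omega$ we have $D_s(x)\le-s$. For $x\ge\omega$ we have $D_s(x)+s=\int_\omega^x\eta_s\,d\nu\le2D_0(x)$. Therefore
$$\max\{|D_0(x)|,|D_s(x)|\}\ge s/3\qquad\text{for all }x. \tag{9}$$

**Part (a).** Suppose the claim fails for $b$. Then for some $T$, the event $A$ that $\hat\omega_t\to\omega$ and no agent below $b$ is admitted after time $T$ has positive $P_0$-probability.

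Couple runs under $P_0$ and $P_{s_0}$ using the same scores, coins and private randomness, and the same labels on $[b,\infty)$. Below $b$, draw the labels of the two runs independently given the scores. Conditionally on the whole first run, the first $T$ labels agree with positive probability. If they agree and $A$ occurs, the runs coincide.

Hence $\hat\omega_t\to\omega$ with positive probability under $P_{s_0}$. This is a contradiction, since $D_{s_0}(\omega)\ne0$. The last sentence of (a) follows because an agent below the threshold is admitted only as a probe with score at least $\mathrm{LB}_t$.

**Part (b).** Let $\mathbb P_s^n$ be the law of the observations through the $n$th probe. Only probes can reveal labels in the region where $\eta_s\ne\eta$. The chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$ give
$$\mathrm{KL}(\mathbb P_s^n\|\mathbb P_0^n)\le nIs^2,\qquad I=1/c_++1/c_-. \tag{10}$$
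Set $c=1/(8\sqrt I)$.

For the first claim, take $s^2=\log(1/(8\delta))/(nI)$, which is at most $s_0^2$ for large $n$. The Bretagnolle–Huber inequality states that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$. Apply it with $Q=\mathbb P^n_s$, $Q'=\mathbb P^n_0$ and $A=\{|D_0(\hat\omega_{(n)})|<s/3\}$. By (9) and (10), under $P_0$ or $P_s$ the error is at least $s/3$ with probability at least $2\delta$.

Suppose the second claim fails for some $n_0$. Put
$$N_j=\lceil e^{j^2}\rceil,\qquad r_j=c\sqrt{\log\log N_j/N_j},\qquad s_j=4r_j,$$
for $j\ge j_0$, where $j_0$ is so large that $N_j\ge n_0$ and $s_j\le s_0$. Let $A_j=\{|D_0(\hat\omega_{(N_j)})|>r_j\}$ and $E_j=A_j\setminus\bigcup_{j_0\le i<j}A_i$.

By assumption, $\mathbb P_0(\bigcup_iA_i)\le1/8$. By assumption and (9), $\mathbb P_{s_j}(A_j)\ge7/8$. Since $N_{j-1}s_j^2\to0$, inequality (10) and Pinsker's inequality give $\mathbb P_{s_j}(\bigcup_{j_0\le i<j}A_i)\le3/8$ for large $j$. Hence $\mathbb P_{s_j}(E_j)\ge1/2$.

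Data processing and (10) now give
$$\tfrac12\log\frac1{\mathbb P_0(E_j)}-\log2\le N_jIs_j^2=\tfrac14\log\log N_j.$$
So $\mathbb P_0(E_j)\ge\frac14(\log N_j)^{-1/2}\ge\frac14(j^2+1)^{-1/2}$. These bounds have an infinite sum, although the events $E_j$ are disjoint. This is a contradiction.

**Part (c).** Let $X$ be uniform on $(0,1)$. Under the population $Q_0$, the label is $y$ exactly on $(0,\alpha\tau+d)\cup(1-q+d,1)$. The gap between these intervals has length $1-\alpha\ge1/2$. Place in it disjoint intervals $J_1,\dots,J_R$ of length $4d$, where $R=\lfloor1/(8d)\rfloor\ge1/(16d)$.

Obtain $Q_i$ from $Q_0$ by giving label $y$ probability $1/2$ on $J_i$ and probability $0$ on $(0,2d)$. All these populations are admissible. The percentile is $\alpha\tau$ under $Q_0$, and is the midpoint of $J_i$ under $Q_i$.

Let $A=\{\hat\omega_{(n)}<\alpha\tau+d\}$. Under $Q_0$, an error less than $d$ implies $A$, so $Q_0(A)\ge3/4$. Under $Q_i$, the event $A$ implies an error of at least $d$.

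Among the first $n$ probes, let $C_i$ count those admitted in $J_i$ before any probe is admitted below $J_i$. Put $M=\lfloor\log_2(1/(4\delta))\rfloor$. Couple runs under $Q_0$ and $Q_i$ with the same scores, coins and private randomness.

Given the $Q_0$ run, the $C_i$ counted labels agree in the two runs with probability $2^{-C_i}$. In that case, either the $Q_i$ run admits one of its first $n$ probes below $J_i$, or it returns the same estimate as the $Q_0$ run. On $A$, both outcomes are failures under $Q_i$. Hence
$$Q_0(A,\ C_i\le M)\le2^M\delta\le1/4.$$
It follows that $Q_0(C_i\ge M+1)\ge1/2$, and so $\mathbb E_{Q_0}(C_i-1)_+\ge M/2$.

Each probe counted by $C_i$, other than the first, falls in the interval $J_i$ that contains the lowest previously admitted score. There is at most one such interval at any time, and it is determined by the past. A probe falls in it with conditional probability at most $4d$. Therefore
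$$4dn\ge\sum_i\mathbb E_{Q_0}(C_i-1)_+\ge\frac{RM}2\ge\frac M{32d}.\qquad\square$$

## D Proof of Theorem 4

**Necessity in (a).** Suppose $F\ne G$ and $F_b=G_b$ for some $b<L(F)$. Under $F$, a debiasing rule almost surely converges to $F$ and uses only finitely many cutoffs below $b$. By Lemma 1, it converges to $F$ with positive probability under $G$. This is a contradiction.

**Sufficiency in (a), and part (b).** The map $(H,b)\mapsto H_b$ is continuous for $\rho$, because $H_b(x)=(H(x)-H(b))_+/(1-H(b))$ and $H(b)<1$. Also, $H_b\ne G_b$ implies $H_{b'}\ne G_{b'}$ for all $b'\le b$.

**Step 1: Parameters.** Write $\mathcal P=\bigcup_j\mathcal K_j$, where the $\mathcal K_j$ are nonempty, compact and increasing. Round $k$ has a batch size $S_k$, a tolerance $r_k=\sqrt{\log(k+1)/S_k}$ and a slack $\sigma_k$.

For (b), take $S_k=2^k$ and $\sigma_k=0$.

For (a), take $\sigma_k=1/k$. Let $\Delta_k$ be the minimum of $\rho(H_b,G_b)$ over the compact set
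$$H,G\in\mathcal K_k,\qquad\rho(H,G)\ge\tfrac1k,\qquad\min_{\mathcal K_k}L-\tfrac1k\le b\le L(H)-\tfrac1k,$$
with $\Delta_k=1$ if this set is empty. By (3), $\Delta_k>0$. Choose $S_k$ so that $2r_k<\Delta_k$.

**Step 2: The rule.** Let $b_i$ and $E_i$ be the cutoff and the empirical distribution function of round $i$. For $j\le k$, define the compact set
$$V_{j,k}=\{H\in\mathcal K_j:\ \rho(H_{b_i},E_i)\le r_i\text{ for all }j\le i<k\}.$$
Let $j_k$ be the least $j$ for which $V_{j,k}$ is nonempty. It exists because $V_{k,k}=\mathcal K_k$. Let $\hat F_k$ be a measurably selected minimizer of $L$ on $V_{j_k,k}$. Take $S_k$ draws at the cutoff $b_k=L(\hat F_k)-\sigma_k$.

**Step 3: The index stabilizes.** By DKW, $\rho(F_{b_k},E_k)>r_k$ has conditional probability at most $2/(k+1)^2$. So almost surely there is a $J$ such that $F\in\mathcal K_J$ and $\rho(F_{b_k},E_k)\le r_k$ for all $k\ge J$. Then $j_k\le J$ for all $k$.

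The sets $V_{j,k}$ decrease in $k$, so $j_k$ is nondecreasing. It therefore eventually equals some $j$. By compactness, $V=\bigcap_{k\ge j}V_{j,k}$ is nonempty.

**Step 4: Only the truth survives.** Let $H\in V$. For all large $k$,
$$\rho(H_{b_k},F_{b_k})\le2r_k,\qquad\min_{\mathcal K_j}L-\sigma_k\le b_k\le L(H)-\sigma_k. \tag{11}$$
Suppose $H\ne F$. In case (a), for large $k$ the triple $(H,F,b_k)$ lies in the set defining $\Delta_k$. Then (11) contradicts $2r_k<\Delta_k$. In case (b), $\rho(H_b,F_b)$ has a positive minimum over $b\in[\min_{\mathcal K_j}L,\ L(H)]$. Then (11) contradicts $r_k\to0$.

Thus the nested compact sets $V_{j,k}$ shrink to $\{F\}$. It follows that $\hat F_k\to F$ and $b_k\to L(F)$.

**Part (c).** Let $\Lambda=-\log(1-F)$, so that the hazard rate is $\lambda=\Lambda'$ almost everywhere. For $G=F(\cdot+h)$, the equality $F_b=G_b$ holds exactly when $\Lambda(x+h)-\Lambda(x)$ is constant on $[b,\infty)$. Equivalently, $\lambda(x+h)=\lambda(x)$ for almost every $x\ge b$. If this holds for some $h<0$, it also holds for $-h$. This proves the criterion. It also shows that (b) applies when $\lambda$ is not periodic on $[\omega,\infty)$.

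In that case $\lambda$ is not almost everywhere constant on $(\omega,\infty)$. So there is a smooth function $\varphi$, with compact support in $(\omega,\infty)$, such that $\int\varphi=0$ and $\int\varphi\lambda\ne0$. Define
$$\Psi(h)=\int\varphi(x)\big(\Lambda(x+h)-\Lambda(x)\big)\,dx.$$
This function is smooth, with $\Psi(0)=0$ and $\Psi'(0)=\int\varphi\lambda\ne0$.

Write $\hat F_{k+1}=F(\cdot+h_k)$. By (b), $h_k\to0$ and $b_k\to\omega$, so $b_k$ is eventually to the left of the support of $\varphi$. Since $\int\varphi=0$, we then have
$$\Psi(h_k)=\int\varphi(x)\log\frac{1-F_{b_k}(x)}{1-(\hat F_{k+1})_{b_k}(x)}\,dx.$$
For large $k$ the numerator and denominator differ by at most $2r_k$, because $\hat F_{k+1}\in V_{j,k+1}$. The numerator is at least $1-F(x)$, which is bounded away from zero on the support of $\varphi$.

Hence $\Psi(h_k)=O(r_k)$, and so $|h_k|=O(r_k)=O(\sqrt{2^{-k}\log k})$. The first $k$ rounds use $2^{k+1}-2$ draws, which gives the stated rate. $\square$
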